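# The Constrained Wasserstein Gradient Is Cryptographically Hard to Approximate on Convex Polytopes

Claude

*Autonomous unpublished manuscript*

## Abstract

Functional gradient methods for constrained sampling replace a reflected diffusion by an ODE whose velocity is fitted with a neural network. Their convergence theory assumes that the fit is accurate. We show that polynomial-size networks cannot always be accurate, even for the uniform target on a convex polytope, provided that one-way functions secure against polynomial-size circuits exist.

Under this assumption we construct polytopes with polynomial aspect ratio and polynomial-time membership tests. On each, the gradient flow from a specified interior point passes through a time window with three properties. Its law is at total variation distance $1-o(1)$ from the target, yet polynomial-size circuits distinguish the two from a sample with advantage only $o(1)$. Every polynomial-size velocity field has relative $L^2$ error at least $1-o(1)$. No diffeomorphism that is computable, with its log-Jacobian, by polynomial-size circuits carries this law close to the target. If local pseudorandom generators of polynomial stretch exist, the polytopes can be taken to have at most $3d$ facets in dimension $d$.

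The proof rests on an unconditional theorem: driftless reflected Brownian motion in a suitable convex polytope evaluates any given Boolean map on a random input and then forgets the input. The results concern the path of the gradient flow and do not exclude samplers that take another route.

## 1 Introduction

Many distributions in Bayesian inference are supported on a region cut out by inequalities. There are two standard ways to move particles toward such a target. One runs a diffusion and reflects it at the boundary. The other follows a deterministic velocity field, given by the Wasserstein gradient of the Kullback–Leibler (KL) divergence. In exact form the two have the same marginal laws.

Functional gradient methods take the second route and learn the velocity from the particles. Zhang et al. (2024) brought this approach to constrained domains with the constrained functional gradient flow (CFG). They impose a non-escape condition on the velocity, estimate the boundary integral in the training objective, and bound the total variation (TV) error in terms of the mean squared error $\epsilon$ of the network. That $\epsilon$ is small is an assumption, their Assumption 5.4. They also leave the relation between their ODE and the reflected SDE as a question for future work.

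The assumption looks safest for the uniform law on a convex polytope. The target has no modes and no bottlenecks. Sampling and volume estimation take polynomial time (Dyer et al., 1991), and projected Euler steps follow the reflected SDE at polynomial cost (Bubeck et al., 2018). Without the boundary, the velocity of the flow from a point would be affine. Any difficulty must therefore come from reflection alone.

In this paper, we show that reflection alone can make the velocity intractable. Assuming one-way functions secure against polynomial-size circuits, we construct convex polytopes, starting points and time windows for which the following hold.

- The law of the gradient flow looks uniform to every polynomial-size one-sample test, although it is almost singular to the uniform law (Theorem 5.2).
- No polynomial-size field approximates its velocity appreciably better than the zero field does. This holds for every architecture and training procedure (Theorem 5.2).
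- No regular flow with polynomial-size velocities and such a start meets the approximation assumption of CFG with $\epsilon=1/d$ (Corollary 5.3).
- No polynomial-size density model represents this law, and no polynomial-size normalizing flow takes it to the target (Corollary 5.4). The reflected SDE reaches the target shortly afterwards.

The polytope is a funnel. The signs of a few Brownian coordinates supply a random seed. As the particle descends, the facets write a Boolean function of the seed into other coordinates, and the tip of the funnel then erases the seed. The force that drives the descent is entropic and comes from additional dimensions. This construction is unconditional (Theorem 4.3). Hardness follows when the Boolean function is a pseudorandom generator.

## 2 Related Work

Neural approximations of the Wasserstein gradient were developed by di Langosco et al. (2021), Dong et al. (2023) and Cheng et al. (2023), and for Fokker–Planck equations by Boffi and Vanden-Eijnden (2023). Error bounds in this line are conditional on the quality of the learned field. Finite-particle guarantees are known for kernel methods (Banerjee et al., 2024; He et al., 2026). Cont (2026) gives conditions under which a confined ODE flow reproduces the marginals of a reflected diffusion. We study the cost of evaluating that ODE. On the stochastic side, polynomial-time guarantees now reach a large class of nonconvex bodies from a warm start (Vempala and Wibisono, 2026).

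Computational barriers are known for denoising diffusions. They concern score estimation (Song, 2024), posterior sampling (Gupta et al., 2024), targets whose denoisers are conjectured to be hard (Ghio et al., 2024; Montanari and Vu, 2025), and shallow networks (Dogariu and Bruna, 2026). In those works the hard structure belongs to the target. Our target is uniform on a convex body, so its Gaussian denoising posteriors are log-concave. The hard structure is created by the dynamics and later disappears.

The closest precedent is due to Benjamini and Goldreich (2020). Assuming one-way functions, they construct graphs on which a random walk looks mixed before it is mixed. Bhatnagar et al. (2011) prove hardness of convergence diagnostics for chains specified by circuits, and Chen et al. (2022) use local pseudorandom generators to fool neural discriminators. These constructions are free to design the chain or the generator. Here the process is Brownian motion, and only a convex container can be chosen.

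Two ingredients have earlier sources. Encoding Boolean gates by linear inequalities goes back to Dobkin et al. (1979). Replacing a log-concave weight by extra dimensions of a convex set was used for Neumann eigenfunctions by de Dios Pont (2024).

## 3 Background

**Notations.** Throughout, $\Omega\subset\mathbb R^d$ is a compact convex polytope with nonempty interior, and $p^*$ is the uniform law on it. We identify measures with their densities. We write $\|\cdot\|$ for the Euclidean norm, $W_2$ for the quadratic Wasserstein distance, and $\mathrm{TV}(p,q)=\sup_E|p(E)-q(E)|$. The Fisher information is $\mathrm{FI}(p)=\int_\Omega p\,\|\nabla\log(p/p^*)\|^2$. The letter $C$ and the notation $O(\cdot)$ refer to absolute constants.

### 3.1 Constrained Wasserstein Gradient Flow

The Wasserstein gradient flow of $D_{\mathrm{KL}}(\cdot\|p^*)$ is the heat equation $\partial_tp_t=\Delta p_t$ with Neumann boundary condition (Jordan et al., 1998; Ambrosio et al., 2009). Its solution is the law of reflected Brownian motion,
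$$X_t=X_0+B_t+K_t. \tag{1}$$
Here $B$ is $\sqrt2$ times a standard Brownian motion and $K$ is the inward normal reflection term. The same curve of laws is transported by the velocity
$$\xi_t=\nabla\log\frac{p^*}{p_t}.$$
CFG learns this velocity by minimizing the regularized Stein discrepancy
$$\mathcal L_{\mathrm{RSD}}(v)=\int_\Omega p_t\Big(-\langle \xi_t,v\rangle+\tfrac12\|v\|^2\Big)=\tfrac12\int_\Omega p_t\|v-\xi_t\|^2-\tfrac12\mathrm{FI}(p_t). \tag{2}$$
We work with this exact population objective. Our lower bounds therefore do not depend on the number of particles or on how the boundary integral is estimated.

### 3.2 Circuit Size

A *circuit* is a Boolean circuit of fan-in two that reads finitely many binary digits of the coordinates of a point. It outputs a bit or a vector of fixed-point numbers. Its size counts inputs, gates and outputs.

A function on $\Omega$ has *size at most $S$* if some circuit of size $S$ approximates it within distance $1$ everywhere on $\Omega$. This covers networks with polynomially many weights of polynomial bit length and the usual activations. It also covers finite-precision programs that call an efficient constraint function. The circuit may depend arbitrarily on $\Omega$, on $p_0$ and on time, so training is free.

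## 4 Main Construction

Let $1\le n\le m$, with $m$ larger than an absolute constant. Let $G:\{\pm1\}^n\to\{0,1\}^m$ be any map. For each $j$, choose a nonempty set $S_j\subseteq\{1,\dots,n\}$ containing the inputs on which $G_j$ depends. We fix the scales
$$\begin{gathered}M=m^{10},\quad \alpha=M^{-4},\quad H=mM^6,\quad \tau_1=10H/\alpha,\quad T=M^{12},\\ b=M^{53},\quad R=M^{131},\quad N=bR,\quad \theta=M^{-225}.\end{gathered}$$
The exponents are not optimized. Section 4.1 builds the funnel, Section 4.2 supplies the force, and Section 4.3 describes the resulting law.

### 4.1 A Polytope That Evaluates a Boolean Map

We use a height $\tau\in\mathbb R$, seed coordinates $x\in\mathbb R^n$ and output coordinates $y\in\mathbb R^m$. Let $D=1+n+m$, and define $Q\subset\mathbb R^D$ by
$$|x_i|\le\tau\le 2bT,\qquad -\alpha\tau\le y_j\le 1+\tau, \tag{3}$$
$$y_j\ \ge\ \alpha\Big(\tau-2\sum_{i\in S_j}(\tau-\sigma_ix_i)\Big)\quad\text{for every }\sigma\in\{\pm1\}^{S_j}\text{ with }G_j(\sigma)=1. \tag{4}$$
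We call the lower bounds on $y_j$ its *floors* and the upper bound its *ceiling*. Every floor is at most $\alpha\tau$. The bottom face $\{\tau=0\}$ is $\{0\}\times\{0\}\times[0,1]^m$.

If $\sigma_ix_i\le0$ for some $i\in S_j$, then (4) follows from (3). Hence only $\sigma=\operatorname{sgn}(x)$ needs checking, and membership in $Q$ costs one evaluation of $G$.

The *noiseless descent* $Z'(\lambda)$ is the gradient flow of the linear function $\tau$ on $Q$. Its velocity is the projection of $-e_\tau$ onto the tangent cone of $Q$.

**Proposition 4.1.** *Along the noiseless descent, $\tau$ is nonincreasing, and for $\lambda\ge D\tau(0)$ the path is at rest on the bottom face. Suppose also that, for some $s\in\{\pm1\}^n$ and all $i,j$,*
$$\tau_1\le\tau(0)\le3\tau_1,\qquad s_ix_i(0)\ge 2/\alpha,\qquad -4H\le y_j(0)\le0 .$$
*Then the final point satisfies $|y_j-G_j(s)|\le136m^2/M^2$ for every $j$.*

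### 4.2 Replacing the Drift by Extra Dimensions

Brownian motion has no drift, so we make the volume grow toward the bottom of the funnel. With $d=D+N$, set
$$\Omega=\big\{(\tau,x,y,w):\ (\tau,x,y)\in Q,\ \ |w_l|\le\theta(R-\tau)\text{ for }l=1,\dots,N\big\}. \tag{5}$$
The new coordinates are small, since $\|w\|\le\theta R\sqrt N=M^{-2}$ on $\Omega$.

The starting point is $o=(bT+2\tau_1,\,0,\,-2H\mathbf 1,\,0)$. From (3)–(5),
$$B(o,1/d)\subset\Omega\subset B(o,d).$$
We call a law $p_0$ on $\Omega$ *localized* if $p_0(\|X-o\|>1)\le e^{-m}$. Examples are the point mass at $o$ and a sufficiently narrow Gaussian centered at $o$ and restricted to $\Omega$.

Write $Z=(\tau,x,y)$ for the first $D$ coordinates of the process (1).

**Proposition 4.2.** *We have*
$$Z_t=Z_0+B^Z_t-\Lambda_te_\tau+k_t, \tag{6}$$
*where $k$ is the reflection from the constraints of $Q$, and $\Lambda$ is continuous and nondecreasing with $\Lambda_0=0$. With probability at least $1-2e^{-m^2/8}$,*
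$$\sup_{t\le2T}|\Lambda_t-bt|\le1.$$

### 4.3 The Law of the Diffusion

After the descent, the particle stays near the bottom face and diffuses along it. Define
$$h_r(y)=1+2\sum_{l\ge1}r^{l^2}\cos(\pi ly).$$
For $r=e^{-\pi^2u}$, the functions $h_r$ and $h_{-r}$ are the Neumann heat kernels of $[0,1]$ at time $u$, started from $0$ and from $1$ respectively. For $c\in\{0,1\}^m$, put $z_j(c)=(-1)^{c_j}$ and
$$h_{c,r}(y)=\prod_{j=1}^mh_{z_j(c)r}(y_j),\qquad \mu_r=2^{-n}\sum_{s\in\{\pm1\}^n}h_{G(s),r}\quad\text{on }[0,1]^m.$$
Thus $\mu_r$ is a noisy encoding of $G(s)$, and $\mu_0$ is uniform. Let $\varphi$ be the uniform law on
$$F=\{(\tau,x,w):\ |x_i|\le\tau\le2bT,\ |w_l|\le\theta(R-\tau)\}.$$
This law does not depend on $G$.

**Theorem 4.3.** *Let $T_0=T+M^{-42}+m^{-7}$. For every map $G$, every localized $p_0$ and every $u\in[1,m]$, with $r=e^{-\pi^2u}$,*
$$\mathrm{TV}(p_{T_0+u},\ \varphi\otimes\mu_r)\le m^{-2},\qquad \mathrm{TV}(p^*,\ \varphi\otimes\mu_0)\le m^{-2},$$
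$$\mathrm{FI}(p_{T_0+u})\le2\pi^2mr^2(1+Cr)+m^{-2}.$$

Up to a small TV error, the particle's position can therefore be generated from $G(s)$ without knowing $s$. The proofs for this section are in Appendices B.1–B.3.

## 5 Theoretical Analysis

We now take $G$ to be a pseudorandom generator.

**Assumption 5.1.** There are polynomial-time computable maps $G:\{\pm1\}^n\to\{0,1\}^{n^6}$ with the following property. For every $a>0$ and all large $n$, no circuit of size $n^a$ distinguishes $G(s)$, with $s$ uniform, from a uniform string with advantage more than $n^{-2}$.

Assumption 5.1 holds if there are one-way functions secure against polynomial-size circuits (Håstad et al., 1999). Let $\Omega$ be the polytope (5) for this $G$, with $m=n^6$. Then $d$ is polynomial in $n$, and membership in $\Omega$ is decidable in polynomial time.

If every $G_j$ depends on a bounded number of inputs, then for large $n$ the polytope is given by at most $3d$ explicit rational inequalities, each in a bounded number of variables. The existence of such local generators with polynomial stretch is a stronger but widely used assumption (Goldreich, 2000; Jain et al., 2021).

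Set $t_i=T_0+i\pi^{-2}\log n$, and note that $t_4\le d$. The following is our main result.

**Theorem 5.2.** *Suppose Assumption 5.1 holds and fix $a>0$. For all large $n$, every localized $p_0$ and every $t\in[t_1,t_2]$, the following hold.*

*(a) We have $\mathrm{TV}(p_t,p^*)\ge1-C/n$ and $\mathrm{FI}(p_t)\ge n^2$. In contrast, $\mathrm{TV}(p_{t'},p^*)\le C/n$ for all $t'\ge t_4$.*

*(b) For every circuit of size at most $n^a$ with one output bit, the acceptance probabilities under $p_t$ and $p^*$ differ by at most $C/n$.*

*(c) Every field $v:\Omega\to\mathbb R^d$ of size at most $n^a$ satisfies*
$$\int_\Omega p_t\|v-\xi_t\|^2\ \ge\ \Big(1-\frac C{\sqrt n}\Big)\int_\Omega p_t\|\xi_t\|^2,\qquad p_t\big(\|v-\xi_t\|<n\big)\le\frac C{\sqrt n}.$$

Part (c) imposes no smoothness or boundary condition on $v$. By (2), it says that polynomial-size networks capture only a fraction $O(n^{-1/2})$ of the available decrease in the CFG objective.

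The assumption of Zhang et al. (2024) measures the error along the learned flow rather than the exact one. The next result covers that formulation.

**Corollary 5.3.** *Suppose Assumption 5.1 holds, fix $a>0$, and let $n$ be large. Let $v$ be a bounded measurable field on $[0,t_2]\times\Omega$ such that each $v_t$ has size at most $n^a$. Let $\tilde p_t$ be probability densities that solve $\partial_t\tilde p+\nabla\cdot(\tilde pv)=0$ weakly with no boundary flux. Suppose that $\tilde p_0$ is localized and $\log\tilde p$ is Lipschitz on $[0,t_2]\times\Omega$. Then*
$$\int_0^{t_2}\!\!\int_\Omega\tilde p_t\,\Big\|v_t-\nabla\log\frac{p^*}{\tilde p_t}\Big\|^2\,dt\ \ge\ \frac14\log n .$$
*In particular, the inner integral cannot be at most $\epsilon=1/d$ at all times.*

No bound on the Lipschitz constant is required. So for regular flows, networks of size polynomial in $d$ and $1/\epsilon$ do not suffice for the approximation assumption on convex polytopes.

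Finally, the laws in the window are inaccessible to efficient flows of any kind, whether or not they follow a gradient.

**Corollary 5.4.** *In the setting of Theorem 5.2, the following hold.*

*(a) Let $\hat p$ be a probability density on $\mathbb R^d$ that is positive on $\Omega$. If $\log\hat p$ has size at most $n^a$, up to an additive constant, then $\mathrm{TV}(\hat p,p_t)\ge1-C/n$.*

*(b) Let $\Phi$ be a $C^1$ diffeomorphism of $\mathbb R^d$. If $d^2\Phi$ and $\log|\det\nabla\Phi|$ have size at most $n^a$, then $\mathrm{TV}(\Phi_\#p_t,p^*)\ge1-C/n$.*

The factor $d^2$ only asks that $\Phi$ be computed to accuracy $d^{-2}$. The proofs for this section are in Appendices B.4–B.6.

## 6 Conclusion

We showed that reflected Brownian motion in a convex polytope can evaluate a Boolean map and erase its input. If one-way functions secure against polynomial-size circuits exist, the velocity of the constrained gradient flow on certain polytopes therefore has no useful polynomial-size approximation during a window of time. The ODE and the reflected SDE share their marginals but, under this assumption, not their computational cost. A polynomial-time theory of functional gradient samplers that covers all convex domains cannot rest on arbitrarily accurate approximation of the Wasserstein gradient.

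## A Standard Facts on Convex Domains

**Reflection.** On a convex domain, equation (1) has a unique solution in which $K$ is continuous, has bounded variation, and moves in the inward normal cone (Tanaka, 1979). For a polytope given by affine constraints $g_i\ge0$, this cone is generated by the gradients of the active constraints. Hence
$$K_t=\sum_i\ell_i(t)\nabla g_i,$$
where each $\ell_i$ is continuous, nondecreasing, and grows only when $g_i(X_t)=0$. We call $\ell_i$ the *push* of that constraint.

**Noiseless descent.** The descent of Section 4.1 is a Lipschitz path of the form $Z'(\lambda)=Z'(0)-\lambda e_\tau+k'(\lambda)$, where $k'$ is a sum of pushes as above. For almost every $\lambda$, its velocity is the projection of $-e_\tau$ onto the tangent cone (Brézis, 1973). Consequently $\|\dot k'\|\le1$ and $\dot\tau=-\|\dot Z'\|^2$.

**Smoothing.** Let $\mathsf P_\delta$ be the Neumann heat semigroup of $\Omega$. For laws $\mu,\nu$ on $\Omega$ and $\delta>0$,
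$$\mathrm{FI}(\mu\mathsf P_\delta)\le\mathrm{FI}(\nu)+\frac{W_2^2(\mu,\nu)}{\delta^2}, \tag{7}$$
$$D_{\mathrm{KL}}(\mu\mathsf P_\delta\|\nu\mathsf P_\delta)\le\frac{W_2^2(\mu,\nu)}{4\delta}. \tag{8}$$
Inequality (7) is the regularizing estimate for convex gradient flows (Ambrosio et al., 2008, Theorem 4.3.2), applied to the KL divergence, whose squared slope is $\mathrm{FI}$. Inequality (8) is the log-Harnack inequality (Wang, 2010). It holds on nonsmooth convex domains by Ambrosio et al. (2015).

We will use the consequence
$$\mathrm{TV}(\mu\mathsf P_\delta,\nu)\le\frac{W_2(\mu,\nu)}{\sqrt{8\delta}}+\sqrt{\frac{\delta\,\mathrm{FI}(\nu)}2}. \tag{9}$$
The first term bounds $\mathrm{TV}(\mu\mathsf P_\delta,\nu\mathsf P_\delta)$, by (8) and Pinsker's inequality. For the second, let $f=\sqrt{\nu/p^*}$. Jensen's inequality and the spectral theorem give
$$\int\sqrt{f^2\,\mathsf P_\delta(f^2)}\,dp^*\ge\int f\,\mathsf P_\delta f\,dp^*\ge1-\frac{\delta\,\mathrm{FI}(\nu)}4 .$$
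The Hellinger bound on TV then yields $\mathrm{TV}(\nu\mathsf P_\delta,\nu)^2\le\delta\,\mathrm{FI}(\nu)/2$.

## B Proofs

### B.1 Proof of Proposition 4.1

Take a point of $Q$ with $\tau>0$, and let $\bar y$ be the projection of $y$ onto $[0,1]^m$. By (3), the point $(0,0,\bar y)\in Q$ is at distance at most $\sqrt D\,\tau$. So some unit tangent direction has inner product at least $D^{-1/2}$ with $-e_\tau$. Hence $\dot\tau=-\|\dot Z'\|^2\le-1/D$ until $\tau=0$, after which $\dot Z'=0$. This proves the first claim.

For the second claim, we first bound the effect of the outputs on the seed. The coordinate $y_j$ increases only on a floor and decreases only on the ceiling, and these are never active together. While $y_j$ is below the ceiling, the gap $1+\tau-y_j$ is nonincreasing. So once $y_j$ touches the ceiling, it stays there.

All floor pushes on $y_j$ thus precede all ceiling pushes. Since floors are at most $\alpha\tau(0)\le30H$ and $y_j(0)\ge-4H$, the floor pushes total at most $34H$. A unit push of a constraint (4) moves each $x_i$ by at most $2\alpha$. These constraints therefore contribute variation at most
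$$\beta=68m\alpha H=68m^2M^2$$
to each $x_i$.

Apart from this contribution, $s_ix_i$ decreases only when $s_ix_i=\tau$. Consider the last such time, or time $0$ if there is none. Since $\tau$ is nonincreasing, at all times
$$s_ix_i\ge\min(2/\alpha,\tau)-\beta. \tag{10}$$

Suppose $G_j(s)=0$. Every pattern $\sigma$ in (4) then has $\sigma_i=-s_i$ for some $i\in S_j$. The other summands in (4) are nonnegative, so by (10) this floor is at most $\alpha(-\tau-2s_ix_i)\le2\alpha\beta$. Hence $y_j$ never exceeds $2\alpha\beta=136m^2/M^2$. On the bottom face it is nonnegative.

Suppose $G_j(s)=1$. When $\tau=2/\alpha$, inequality (10) shows that the floor with $\sigma=s|_{S_j}$ is at least $2-2n\alpha\beta\ge1$. Afterwards $y_j$ decreases only on the ceiling, which is at least $1$. Its final value is therefore $1$. ∎

### B.2 Proof of Proposition 4.2

The constraints $\theta(R-\tau)\mp w_l\ge0$ have gradients $-\theta e_\tau\mp e_{w_l}$. Let $\Lambda$ be $\theta$ times the sum of their pushes. This gives (6).

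When such a constraint is active, $|w_l|=\theta(R-\tau)$. Itô's formula for $\|w\|^2$ therefore gives
$$\int_0^t(R-\tau)\,d\Lambda=Nt+\int_0^t\langle w,dB^w\rangle+\tfrac12\big(\|w_0\|^2-\|w_t\|^2\big).$$
On $[0,2T]$ the martingale has quadratic variation at most $4T$. It stays in $[-H,H]$ except with probability $2e^{-H^2/(8T)}=2e^{-m^2/8}$.

On that event, the right side is within $H+1$ of $bRt$. Since $0\le\tau\le2bT\le R/2$, we first get $\Lambda_{2T}\le5bT$, and then
$$|\Lambda_t-bt|\le\frac{H+1+10b^2T^2}{R}\le\frac{11}M\le1 .$$
∎

### B.3 Proof of Theorem 4.3

**Step 1: a good event.** Put $\Delta=M^{-42}$. Let $\mathcal G$ be the event that $\|X_0-o\|\le1$ and that the following hold on $[0,2T]$:

- $|\Lambda_t-bt|\le1$;
- every coordinate of $B^Z$ stays in $[-H,H]$;
- $\|B^Z_t-B^Z_{t'}\|\le M^{-20}$ whenever $|t-t'|\le\Delta$.

By the Gaussian maximal inequality, the second condition fails with probability at most $2De^{-m^2/8}$. Covering $[0,2T]$ by overlapping intervals of length $2\Delta$ shows that the third fails with probability at most $CD(T/\Delta)e^{-M^2/(32D)}$. Together with Proposition 4.2, this gives $\mathbb P(\mathcal G^c)\le2e^{-m}$.

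**Step 2: noise is negligible on short intervals.** Work on $\mathcal G$. Suppose $t\le2T-\Delta$ and $\tau_t\le4\tau_1$, and let $Z'$ be the noiseless descent from $Z_t$. We claim that
$$\|Z_{t'}-Z'(\Lambda_{t'}-\Lambda_t)\|\le M^{-2}\qquad\text{for }t'\in[t,t+\Delta]. \tag{11}$$

We use Tanaka's monotonicity argument. Set $e_{t'}=k_{t'}-k_t-k'(\Lambda_{t'}-\Lambda_t)$, so that the difference in (11) equals $e_{t'}+B^Z_{t'}-B^Z_t$. By convexity of $Q$, this difference has nonpositive inner product with $de_{t'}$. Hence
$$\|e_{t'}\|^2\le2M^{-20}(V+V'),$$
where $V$ and $V'$ are the variations of the two reflection terms over $[t,t']$.

We have $V'\le\Lambda_{t'}-\Lambda_t\le2M^{11}$. Until $\|e\|$ first reaches $1$, the height is at most $4\tau_1+2$, so the constraint $\tau\le2bT$ is inactive. Every other constraint of $Q$ has a gradient of length at most $2$ whose $\tau$-component is at least $\alpha$. Thus
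$$V\le\frac2\alpha\langle k_{t'}-k_t,e_\tau\rangle\le2M^4(1+2M^{11}).$$
It follows that $\|e_{t'}\|^2\le10M^{-5}$. So $\|e\|$ never reaches $1$, and (11) holds.

Moreover, $\Lambda_{t+\Delta}-\Lambda_t\ge M^{11}-2\ge4D\tau_1$. By Proposition 4.1 and (11),
$$\tau_{t'}\le\tau_t+M^{-2}\ \text{ on }[t,t+\Delta],\qquad \tau_{t+\Delta}\le M^{-2}. \tag{12}$$

**Step 3: the three phases of the path.** On $\mathcal G$, for $t\le T$ and until a constraint of $Q$ becomes active, (6) gives
$$|\tau_t-b(T-t)-2\tau_1|\le H+2,\qquad |x_i|\le H+1,\qquad -4H\le y_j\le0.$$
In particular $\tau_1\le\tau_t<2bT$, and every floor is at most $\alpha(-\tau_1+2H+2)<-4H$. So no constraint of $Q$ is active on $[0,T]$, and $\tau_T\in[\tau_1,3\tau_1]$. Applying (12) repeatedly,
$$\tau_t\le M^{-2}\qquad\text{for all }t\in[T+\Delta,2T]. \tag{13}$$

Next, define the seed $s=\operatorname{sgn}(B^x_T)$, which is uniform on $\{\pm1\}^n$. Let $\mathcal D$ be the event that some coordinate of $B_T^x$ has absolute value below $2/\alpha+1$. Then $\mathbb P(\mathcal D)\le2n/M^2$. On $\mathcal G\setminus\mathcal D$, the point $Z_T$ satisfies the hypotheses of Proposition 4.1. By (11),
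$$|y_j(T+\Delta)-G_j(s)|\le1/M .$$

For $t\ge T+\Delta$, let $Y_j$ be reflected Brownian motion in $[0,1]$, started at $G_j(s)$ and driven by the increments of $B^{y_j}$. These increments are independent of $s$, so $Y_{T+\Delta+u}$ has density $\mu_r$.

On $\mathcal G\setminus\mathcal D$, the bound $|y_j-Y_j|\le1/M$ persists until time $2T$. Indeed, $y_j-Y_j$ increases only when $y_j$ is on a floor or $Y_j=1$. In both cases it is at most $M^{-2}$, by (13). It decreases only when $y_j$ is on the ceiling or $Y_j=0$, and then it is at least $-M^{-2}$.

Let $\iota(y)=(0,0,y,0)$. For $t\in[T+\Delta,2T]$, the quantity $\|X_t-\iota(Y_t)\|^2$ is at most $2m/M^2$ on $\mathcal G\setminus\mathcal D$, at most $5m$ on $\mathcal G$, and always at most $4d^2$. Therefore
$$W_2(p_{T+\Delta+u},\ \iota_\#\mu_r)\le Cm/M=Cm^{-9}. \tag{14}$$

**Step 4: a smooth comparison law.** Let $0\le r\le e^{-\pi^2}$, so that $1/2\le h_{\pm r}\le2$ on $\mathbb R$. For $c\in\{0,1\}^m$ and $f=(\tau,x,w)$, define
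$$\nu_c'=\mathbf 1_\Omega\,h_{c,r}(y)\,\varphi(df)\,dy,\qquad q_c=\mathbf 1_{[0,1]^m}(y)\,h_{c,r}(y)\,\varphi(df)\,dy .$$
Let $\nu_c$ be $\nu'_c$ normalized to have mass one.

The section of $\Omega$ over $f\in F$ is an axis-parallel box that contains $[\tau,1]^m$ and lies in $[-\tau,1+\tau]^m$. So over $f$, the measure $|\nu_c'-q_c|$ has mass at most
$$(1+4\tau)^m-(1-2\tau)_+^m\le6m\tau e^{4m\tau}.$$

Under $\varphi$, the height has density proportional to $\tau^n(1-\tau/R)^N\mathbf 1_{[0,2bT]}$. Since $N=bR$, this is $\tau^ne^{-b\tau}$ times a nonincreasing function. Hence $\tau$ is stochastically dominated by a Gamma variable of shape $n+1$ and rate $b$, which gives $\mathbb E_\varphi[\tau e^{6m\tau}]\le Cm/b$. Integrating the fiber bound and normalizing,
$$\int e^{2\tau}\,d|\nu_c-q_c|\le Cm^2/b. \tag{15}$$
For $r=0$ we have $\nu_c=p^*$, so (15) proves the assertion about $p^*$.

On both supports, $\|X\|^2\le4me^{2\tau}$. The inequality $W_2^2(\mu,\nu)\le2\int\|X\|^2\,d|\mu-\nu|$ (Villani, 2009, Theorem 6.15) thus gives $W_2^2(\nu_c,q_c)\le Cm^3/b$. Also $\mathbb E_\varphi\|f\|^2\le2M^{-4}$. Let $\nu=2^{-n}\sum_s\nu_{G(s)}$. With (14), we obtain
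$$W_2(p_{T+\Delta+u},\nu)\le Cm^{-9},\qquad \mathrm{TV}(\nu,\varphi\otimes\mu_r)\le Cm^2/b. \tag{16}$$

Uniformly in $y$, we have $(h'_{\pm r}/h_{\pm r})^2=4\pi^2r^2\sin^2(\pi y)+O(r^3)$. Sum over coordinates, integrate under $q_c$, and use (15) and the convexity of Fisher information. This gives
$$\mathrm{FI}(\nu)\le2\pi^2mr^2(1+Cr)+Cm^3/b. \tag{17}$$

**Step 5: smoothing.** Take $\delta=m^{-7}$, so that $p_{T_0+u}=p_{T+\Delta+u}\mathsf P_\delta$. By (7) and (16),
$$\mathrm{FI}(p_{T_0+u})\le\mathrm{FI}(\nu)+Cm^{-4}.$$
By (9), (16) and $\mathrm{FI}(\nu)\le Cm$,
$$\mathrm{TV}(p_{T_0+u},\nu)\le Cm^{-11/2}+Cm^{-3}.$$
Combining these with (16) and (17) proves the theorem. ∎

### B.4 Proof of Theorem 5.2

For $t\in[t_1,t_2]$, the parameter in Theorem 4.3 satisfies $n^{-2}\le r\le n^{-1}$. Put $J=2\pi^2mr^2$. Since $m=n^6$,
$$mr^2\ge n^2,\qquad mr^8\le n^{-2},\qquad \mathrm{FI}(p_t)\le J(1+C/n). \tag{18}$$

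Draw $f\sim\varphi$ and $U_1,\dots,U_m\sim h_r$ independently. For $c\in\{0,1\}^m$, let $X(c)$ be the point with $(\tau,x,w)=f$ and
$$y_j=\begin{cases}U_j,&c_j=0,\\ 1-U_j,&c_j=1.\end{cases}$$
Then $X(c)$ has law $\varphi\otimes h_{c,r}$, and $\mathbb E\cos(\pi y_j)=rz_j(c)$. By Theorem 4.3, we can couple $X\sim p_t$ with a uniform seed $s$, independent of $(f,U)$, so that $X=X(G(s))$ with probability at least $1-m^{-2}$. We write $z^s=z(G(s))$, and $\cos\pi y$ for the vector with entries $\cos(\pi y_j)$.

**The TV bounds in (a).** Let
$$\mathcal A=\Big\{\max_{s'}\ \langle z^{s'},\cos\pi y\rangle\ge mr/2\Big\}.$$
By Hoeffding's inequality, $\mu_r(\mathcal A^c)\le e^{-mr^2/8}$ and $\mu_0(\mathcal A)\le2^ne^{-mr^2/8}$. Hence
$$p_t(\mathcal A)\ge1-2m^{-2},\qquad p^*(\mathcal A)\le2m^{-2}, \tag{19}$$
which gives the lower bound.

At time $t_4$ the parameter is $r=n^{-4}$, and each $h_{c,r}$ has KL divergence at most $3mr^2=3n^{-2}$ from $\mu_0$. Pinsker's inequality and Theorem 4.3 give $\mathrm{TV}(p_{t_4},p^*)\le C/n$. This distance is nonincreasing in time. The bound on $\mathrm{FI}(p_t)$ is proved below.

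**Part (b).** Fix $(f,U)$. Each digit of $X(c)$ is then constant or a function of a single bit of $c$. So a polynomial-size circuit applied to $X(c)$ is a polynomial-size circuit in $c$. By Assumption 5.1, its acceptance probability changes by at most $n^{-2}$ when $G(s)$ is replaced by a uniform $c$. The same holds after averaging over $(f,U)$.

For uniform $c$, the $y_j$ are independent with density $(h_r+h_{-r})/2=1+O(r^4)$. Their joint KL divergence from $\mu_0$ is $O(mr^8)=O(n^{-2})$. Pinsker's inequality and Theorem 4.3 complete the proof of (b).

**The exact velocity reveals $G(s)$.** Let $\Psi^c$ be the field whose $y_j$-component is $2\pi r\,z_j(c)\sin(\pi y_j)$ and whose other components vanish. We claim that
$$\mathbb E\big\|\xi_t(X)-\Psi^{G(s)}(X)\big\|^2\le CJn^{-1/2}. \tag{20}$$

Closeness in TV does not control gradients, so we compare both fields with a test field. Define
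$$\bar z(y)=\frac{\sum_{s'}z^{s'}e^{2r\langle z^{s'},\cos\pi y\rangle}}{\sum_{s'}e^{2r\langle z^{s'},\cos\pi y\rangle}},\qquad\text{so that}\quad\partial_{y_j}\bar z_j=-2\pi r(1-\bar z_j^2)\sin(\pi y_j).$$
Let $\zeta=m^{-3}$. Let $\psi(y)=\sin(\pi y)-\sin(\pi\zeta)$ on $[\zeta,1-\zeta]$, and $\psi=0$ elsewhere. Let $\Psi$ be the field with $y$-components
$$\Psi_j=\mathbf 1_{\{\tau\le\zeta\}}\,2\pi r\,\bar z_j(y)\,\psi(y_j)$$
and all other components zero.

When $\tau\le\zeta$, the $y$-section of $\Omega$ is a box containing $[\zeta,1]^m$. Integrating by parts in each $y_j$ thus produces no boundary term, and
$$\mathbb E\|\xi_t-\Psi\|^2=\mathrm{FI}(p_t)-2\,\mathbb E[\nabla_y\cdot\Psi]+\mathbb E\|\Psi\|^2. \tag{21}$$

Let $\mathcal H$ be the event that $X=X(G(s))$, $\tau\le\zeta$, $y\in(\zeta,1-\zeta)^m$, and
$$\max_{s'}\big|\langle z^{s'},\cos\pi y-rz^s\rangle\big|\le2\sqrt{mn},\qquad\Big|\sum_j\sin^2(\pi y_j)-\frac m2\Big|\le\frac mn .$$
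For the point $X(G(s))$, Hoeffding's inequality shows that the first displayed condition fails with probability at most $2^{n+1}e^{-2n}$. The second also fails with exponentially small probability, because the sum has mean $m(1-r^4)/2$. The condition on $y$ fails with probability at most $4m\zeta$, and $\varphi(\tau>\zeta)\le(n+1)/(b\zeta)$. Hence $\mathbb P(\mathcal H^c)=O(m^{-2})$.

A Gibbs average over $2^n$ states is within $n\log2$ of the largest exponent. So on $\mathcal H$,
$$\langle\bar z,\cos\pi y\rangle\ge\langle z^s,\cos\pi y\rangle-\frac n{2r}\ge mr-2\sqrt{mn}-\frac n{2r}\ge mr(1-3n^{-1/2}), \tag{22}$$
where the last step uses (18). Since $\bar z$ is a convex combination of the $z^{s'}$, we also have $r\langle\bar z,z^s\rangle\ge\langle\bar z,\cos\pi y\rangle-2\sqrt{mn}$. Therefore
$$\|\bar z-z^s\|_1=m-\langle\bar z,z^s\rangle\le5mn^{-1/2}. \tag{23}$$

On $\mathcal H$,
$$\nabla_y\cdot\Psi=2\pi^2r\langle\bar z,\cos\pi y\rangle-4\pi^2r^2\sum_j(1-\bar z_j^2)\sin(\pi y_j)\psi(y_j).$$
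Both $\sum_j(1-\bar z_j^2)$ and $\|\bar z-z^s\|^2$ are at most $2\|\bar z-z^s\|_1$. So (22) and (23) give, on $\mathcal H$,
$$\nabla_y\cdot\Psi\ge J(1-Cn^{-1/2}),\qquad\|\Psi-\Psi^{G(s)}\|^2\le CJn^{-1/2},$$
$$\|\Psi\|^2\le\|\Psi^{G(s)}\|^2=J\big(1+O(1/n)\big). \tag{24}$$

Everywhere, $\|\Psi\|^2\le2J$, $\|\Psi^c\|^2\le2J$ and $|\nabla_y\cdot\Psi|\le Cmr\le CJn^2$. The event $\mathcal H^c$ therefore contributes only $O(Jn^2m^{-2})$ to these expectations. Substituting in (21) and using (18) gives $\mathbb E\|\xi_t-\Psi\|^2\le CJn^{-1/2}$, and (20) follows.

By (20) and (24), $\mathrm{FI}(p_t)\ge J/2\ge n^2$ for large $n$. This completes (a).

**Part (c).** Let $v^\circ$ be the output of a circuit of size $n^a$ with $\|v-v^\circ\|\le1$ on $\Omega$. Put $\hat v=v^\circ/\|v^\circ\|$, with $\hat v=0$ where $v^\circ=0$. Consider the statistic
$$\Theta(c)=\frac{\big\langle\hat v(X(c)),\Psi^c(X(c))\big\rangle^2}{2J}\in[0,1].$$

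Suppose first that $c$ is uniform. Given $X(c)$, the signs $z_j(c)$ are independent, with means $(h_r-h_{-r})/(h_r+h_{-r})$ evaluated at $y_j$. These means are at most $3r$ in absolute value. Splitting into conditional variance and squared conditional mean gives
$$\mathbb E\,\Theta(c)\le\frac{4\pi^2r^2(1+9mr^2)}{2J}=\frac1m+9r^2\le\frac{10}{n^2}.$$

For fixed $(f,U)$, a polynomial-size circuit in $c$ computes $\Theta(c)$ within $n^{-2}$, with the numbers $\sin(\pi y_j)=\sin(\pi U_j)$ hard-wired. Compare its output with a threshold, apply Assumption 5.1, and average over a uniform threshold in $[0,1]$ and over $(f,U)$. This yields $\mathbb E\,\Theta(G(s))\le C/n^2$. By the coupling and (20),
$$\int_\Omega p_t\langle\hat v,\xi_t\rangle^2\le CJn^{-1/2}. \tag{25}$$

Pointwise, $\|v^\circ-\xi_t\|^2\ge\|\xi_t\|^2-\langle\hat v,\xi_t\rangle^2$. Integrating and using $\mathrm{FI}(p_t)\ge J/2$ proves the first bound in (c) for $v^\circ$. Replacing $v^\circ$ by $v$ changes the $L^2$ error by at most $1\le\sqrt{\mathrm{FI}(p_t)}/n$, so the bound also holds for $v$.

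Finally, apply Markov's inequality to (20) and (25), and use (24). Outside a set of $p_t$-measure $Cn^{-1/2}$, we have $\|\xi_t\|^2\ge0.6J$ and $\langle\hat v,\xi_t\rangle^2\le0.1J$. There $\|v-\xi_t\|\ge\sqrt{J/2}-1\ge n$. ∎

### B.5 Proof of Corollary 5.3

Let $p_t=\tilde p_0\mathsf P_t$, with velocity $\xi_t$. Let $\eta_t=v_t+\nabla\log\tilde p_t$ be the error field, and let $\mathcal E$ be the double integral in the statement.

The density $p_t$ is bounded above and below by positive constants. It is uniformly Lipschitz in space because $\Omega$ is convex, and $\partial_tp$ is square integrable. We may therefore test the equation for $\tilde p$ against $\log(\tilde p/p)$ and the heat equation against $\tilde p/p$. Since $\nabla\log(\tilde p_t/p_t)=\eta_t-(v_t-\xi_t)$, this gives
$$\frac{d}{dt}D_{\mathrm{KL}}(\tilde p_t\|p_t)=\int\tilde p_t\big\langle v_t-\xi_t,\ \eta_t-(v_t-\xi_t)\big\rangle\le\frac12\int\tilde p_t\|\eta_t\|^2-\frac12\int\tilde p_t\|v_t-\xi_t\|^2 .$$
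Hence
$$\sup_{t\le t_2}D_{\mathrm{KL}}(\tilde p_t\|p_t)\le\frac{\mathcal E}2,\qquad\int_0^{t_2}\!\!\int\tilde p_t\|v_t-\xi_t\|^2\,dt\le\mathcal E. \tag{26}$$

Suppose $\mathcal E<\frac14\log n$. For $t\in[t_1,t_2]$, Theorem 5.2(c) shows that the set $E_t=\{\|v_t-\xi_t\|<n\}$ has $p_t$-measure at most $Cn^{-1/2}$. The data processing inequality then gives, for large $n$,
$$\tilde p_t(E_t)\le\frac{\frac18\log n+\log2}{\frac12\log n-\log C}\le\frac12 .$$
The second bound in (26) now yields $\mathcal E\ge\frac12n^2(t_2-t_1)=n^2\log n/(2\pi^2)$, a contradiction.

The last assertion follows from $t_2\le d$. ∎

### B.6 Proof of Corollary 5.4

Let $\mathcal A\subset\Omega$ be the set in (19). We apply Theorem 5.2(b) with a larger exponent $a$.

**Part (a).** Let $E\subset\Omega$ be the set where the computed value of $\log\hat p$ is at least $\log(n/|\Omega|)$. A polynomial-size circuit recognizes $E$, with the threshold and the additive constant hard-wired.

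On $E$ we have $\hat p\ge np^*/e$, so $p^*(E)\le e/n$. Hence $p_t(E)\le C/n$. On $\Omega\setminus E$ we have $\hat p\le enp^*$. Thus
$$p_t(\mathcal A\setminus E)\ge1-C/n,\qquad\hat p(\mathcal A\setminus E)\le2en/m^2,$$
which proves (a).

**Part (b).** Let $\Omega_i$ be the dilation of $\Omega$ about $o$ by the factor $1+i/d$. Since $B(o,1/d)\subset\Omega$, the $d^{-2}$-neighborhood of $\Omega_i$ lies in $\Omega_{i+1}$. Let $E\subset\Omega$ be the set where the computed value of $\Phi$ lies in $\Omega_1$ and the computed log-Jacobian is at least $\log n$. A polynomial-size circuit recognizes $E$.

On $E$, the map $\Phi$ takes values in $\Omega_2$ and has Jacobian at least $n/e$. Since $\Phi$ is injective and $|\Omega_2|\le e^2|\Omega|$, we get $p^*(E)\le e^3/n$. Hence $p_t(E)\le C/n$.

A point of $\Omega\setminus E$ either is mapped outside $\Omega$ or has Jacobian at most $en$. The set $\Phi(\mathcal A\setminus E)$ therefore has $p^*$-measure at most $2en/m^2$. Its $\Phi_\#p_t$-measure is at least $1-C/n$, which proves (b). ∎

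## C Limitations and Future Work

**Other routes to the target.** We prove that the gradient flow is hard to follow and that efficient flows cannot finish from its laws in the window. We do not prove that CFG fails to converge from a localized start. A learned flow might leave the gradient flow early and still reach the target.

**Worst-case instances.** The polytopes are specially designed, and $d$ is a very large power of $n$. Almost all coordinates serve only to generate the drift. The results are asymptotic and make no prediction for particular domains such as the $\ell_1$ ball.

**Warm starts and weaker metrics.** Our initial laws are far from equilibrium, and our lower bounds are in TV and in the $L^2$ velocity error. They leave room for polynomial guarantees from warm starts, in Wasserstein distance, or against efficient test functions.
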